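# When barren plateaus spread to every patch of a quantum landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm start tries to avoid a barren plateau by initializing in a small patch of the loss landscape. How small must the patch be? Mhiri et al. conjectured that every constant-radius patch of a barren landscape is itself barren. We disprove this in general and prove it, up to logarithmic factors in the exponent, in the standard settings. Our bounds hold around every centre, including the global minimum. For fidelity losses on any circuit with $m$ independent periodic parameters, the variance on a patch of radius $r$ is at most a constant times the full variance raised to the power $\Omega(r^2/\log(m/r))$. For polynomial-size circuits on $n$ qubits, an exponential plateau therefore forces $r=O(\log n/\sqrt n)$, which is optimal. A similar inequality holds for local Hamiltonians on every geometrically local hardware-efficient ansatz. For the standard $L$-layer ansatz we locate the critical radius between $\sqrt{\log n/L}$ and $\log n/\sqrt L$. Beyond these radii, optimizers that steer by loss measurements cannot leave the plateau.

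## I. Introduction

On a barren plateau, the loss of a variational quantum algorithm has exponentially small variance over the full parameter space [2,3]. Warm starts are a leading proposal for avoiding this. One guesses the parameters to some accuracy $r$ and hopes that the patch of radius $r$ is not flat.

Most of the theory supporting this hope consists of variance lower bounds. They are known for small-angle initializations [4,5] and iterative methods [6]. Mhiri et al. unified them [1], and recent work has extended them further [7–9]. These results show that some shrinking radius suffices. The converse question decides whether warm starts can scale: must the radius shrink, and how fast?

Mhiri et al. conjectured that a barren plateau persists on every patch of constant radius. They proved this for circuits with $O(n)$ parameters and radii above a fixed fraction of the full range, which excludes deep circuits. They also pointed out that a flat patch might still contain a *fertile valley*, a path with gradients leading to a solution.

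In this work we resolve the conjecture. It is false as stated: a barren landscape can have a basin of constant radius on which gradient descent converges. However, we prove that patches inherit the plateau for fidelity losses on arbitrary circuits and for energy losses on local hardware-efficient circuits. These inequalities do not depend on what causes the plateau. They give the optimal radius for fidelity losses and, within a factor $\sqrt{\log n}$, for the standard hardware-efficient ansatz. Because they hold around every centre, they also stop optimizers from finding fertile valleys.

The closest earlier upper bounds come from two directions. Noise limits the depth of quantum circuits [10], which controls the mean loss on a patch but not its variance. Yada et al. [11] showed that circuits of non-Haar random two-qubit gates form designs within a constant factor of the Haar depth. This covers constant-radius patches of those architectures once the design depth is reached. Our comparison inequalities, Theorems 1 and 2, assume no design property.

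## II. Preliminaries

*Losses and circuits.* We consider $n\ge3$ qubits and

$$
\mathcal L(\theta)=\operatorname{Tr}[U(\theta)\rho U^\dagger(\theta)O],\qquad U(\theta)=\prod_{l=1}^m W_l\,e^{-i\theta_lH_l}. \tag{1}
$$

The $W_l$ are arbitrary fixed unitaries. Each parameter appears once, but its generator may act on many qubits. In the language of [1], spatial correlations are allowed and time correlations are not.

We assume that the eigenvalue differences of each $H_l$ are integers, so that the landscape is periodic. This includes Pauli strings, sums of commuting Pauli strings and coupled-cluster excitations. The subscript "full" refers to uniform angles on $[0,2\pi)^m$. We write $\bar{\mathcal L}$ and $\operatorname{Var}_{\rm full}$ for the corresponding mean and variance.

*Patches.* Let $0<r\le1$. A distribution $\mu$ is **$r$-spread** if its coordinates are independent and each has density at most $1/(2r)$ modulo $2\pi$. Examples are the uniform distribution on a hypercube of radius between $r$ and $\pi$, and a product of Gaussians of width at least $r$. The centre is arbitrary. We bound

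$$
\mathcal M_\mu=\mathbb E_\mu[(\mathcal L-\bar{\mathcal L})^2]\ \ge\ \operatorname{Var}_\mu[\mathcal L].
$$

A small $\mathcal M_\mu$ means that the patch is flat and lies at the height of the plateau.

For an integer $k\ne0$, the angle $k\theta_l$ also has density at most $1/(2r)$ modulo $2\pi$. Under that constraint, the mean of a cosine is largest when the mass fills the arc of length $2r$ around its peak. Hence

$$
|\mathbb E_\mu e^{ik\theta_l}|\le \frac{\sin r}{r}\le\lambda:=e^{-r^2/6}. \tag{2}
$$

*Layered circuits.* A **layered circuit** has $L\ge1$ layers. Each layer applies $e^{-i\theta Z}$ and then $e^{-i\theta' Y}$ to every qubit, with separate angles, followed by an entangler. The entangler is any circuit of the form (1), with its own parameters or none, and may vary between layers. The **standard ansatz** uses a ring of CZ gates, as in [1]. For layered circuits we normalize $O$ to be traceless with $\|O\|_\infty\le1$.

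Throughout, $\|\cdot\|_p$ is the Schatten norm and logarithms are natural. The constants $C,c>0$ do not depend on $n,m,L,r$ or $\mu$.

## III. Main results

### A. Overview of the analysis

A patch can occupy a fraction $(r/\pi)^m$ of the landscape, so comparing volumes is useless when $m\gg n$. We instead join the patch to the full landscape by a polynomial in one complex variable. Unitarity bounds this polynomial on a disc, and complex analysis then carries smallness from the full landscape to the patch.

That argument is enough for fidelity losses. For energy losses it loses a factor $2^n$. We remove this factor by showing that, after $O(\log^2n/r^2)$ layers, the second moment of the state has only a few large eigenvalues, whatever the entanglers are (Lemma 4).

### B. Warm up: an interpolation inequality

Call $R(\theta)=\prod_l W_le^{i\theta_lK_l}$ a **chain** if the $W_l$ are unitary and the $K_l$ are Hermitian with integer spectrum. Conjugation by $U(\theta)$ is a chain on the space of operators with the Hilbert–Schmidt norm. Its tensor powers are chains too.

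**Lemma 1 (Interpolation).** *Let $R$ be a chain in at most $m$ parameters. Suppose $F(\theta)=\langle a|R(\theta)|b\rangle\ge0$ for all $\theta$, and $\|a\|\|b\|\le B$. For every $r$-spread $\mu$ and $0<\delta\le1$,*

$$
\mathbb E_\mu F\le B\left(\frac{e^{\pi m\delta/r}\,\mathbb E_{\rm full}F}{B}\right)^{\alpha},\qquad \alpha=\frac{r^2}{r^2+6\log(1/\delta)}.
$$

*Proof.* Let $1+h_l$ be the density of $\theta_l$ relative to the uniform distribution, so that $|h_l|\le\pi/r$. Define the polynomial

$$
G(z)=\mathbb E_{\rm full}\Big[F(\theta)\prod_l\big(1+zh_l(\theta_l)\big)\Big].
$$

Then $G(1)=\mathbb E_\mu F$. Since $F\ge0$, we have $|G(z)|\le e^{\pi m\delta/r}\,\mathbb E_{\rm full}F$ on $|z|=\delta$.

We can also evaluate $G$ gate by gate. Let $\Pi_{l,k}$ be the spectral projectors of $K_l$. Averaging replaces $e^{i\theta_lK_l}$ by

$$
\Pi_{l,0}+z\sum_{k\ne0}(\mathbb E_\mu e^{ik\theta_l})\,\Pi_{l,k}.
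$$

By (2), this has norm at most one for $|z|\le e^{r^2/6}$. So $|G|\le B$ on that disc. Hadamard's three-circles theorem, with radii $\delta\le1<e^{r^2/6}$, gives the claim. ∎

The three-circles theorem has been used in a similar way to compare noise rates in population recovery [12].

### C. Fidelity losses on arbitrary circuits

**Theorem 1 (Every patch inherits the plateau).** *Consider any loss (1). Let $B\ge\|\rho\|_2\|O\|_2$ and write $\operatorname{Var}_{\rm full}=4B^2e^{-x}$. For every $r$-spread $\mu$,*

$$
\mathcal M_\mu\le4B^2\exp\left(-\frac{r^2x}{16\log\big(2+2\pi m/(rx)\big)}\right).
$$

We can take $B=O(1)$ for state fidelities, unitary compilation with the Hilbert–Schmidt test, and infinite-temperature correlators. Suppose such a loss has $\operatorname{Var}_{\rm full}=e^{-\Omega(n)}$.

- If $m=O(n)$, every constant-radius patch has variance $e^{-\Omega(n)}$.
- If $m=\operatorname{poly}(n)$, every constant-radius patch has variance $e^{-\Omega(n/\log n)}$.
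- If $m=\operatorname{poly}(n)$, inverse-polynomial variance requires $r=O(\log n/\sqrt n)$.

The last two statements cannot be improved.

**Proposition 1 (Optimality).** *For infinitely many $n$, there is a fidelity loss with $m\le n^2$ and $\operatorname{Var}_{\rm full}\le2^{-n}$ whose patch of radius $r$ around zero has variance at least $c\,r^4n^{-2}e^{-Cr^2n/\log n}$.*

Both results are proved in Appendix B.

### D. Hardware-efficient ansätze

Set

$$
L_*=\lceil300\log^2n/r^2\rceil,\qquad \ell=\log(\pi m/r).
$$

Let $v$ be the largest number of parameters in the backward light cone of one qubit through the first $\min(L,L_*)$ layers. For constant-depth local entanglers on a $d$-dimensional lattice, $v=O(L_*^{d+1})$, however deep the whole circuit is.

**Theorem 2 (Inheritance for energy losses).** *Consider a layered circuit, any input state and any $r$-spread $\mu$.*

*(a) Suppose that $L>L_*$, or that $O$ is a linear combination of Pauli strings of weight at most $k$. Then*

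$$
\mathcal M_\mu\le C\,(\operatorname{Var}_{\rm full})^{c\,r^2/(v\ell^4)},
$$

*where $c$ may depend on $k$ in the second case.*

*(b) Suppose that $L>L_*$. Delete the first $L_*$ layers. Let $\eta$ be the mean of $\mathcal L^2$ for the remaining circuit, over uniform angles and Haar-random product inputs. Then, with no locality assumption,*

$$
\mathcal M_\mu\le C\,\eta^{c\,r^2/\ell^2}.
$$

The proof is in Appendix D. Part (a) covers every local Hamiltonian on every polynomial-size layered lattice ansatz. An exponential plateau gives variance $e^{-n/\operatorname{polylog}n}$ on all constant-radius patches. Inverse-polynomial variance requires $r\le n^{-1/(2d+4)}\operatorname{polylog}n$.

For the standard ansatz we can say more.

**Theorem 3 (Critical radius).** *Consider the standard ansatz with $L$ layers.*

*(a) Suppose $r^2L\ge C\log^2n$ and put $x=\min(r^2L,n)$. For every input state, observable and $r$-spread $\mu$,*

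$$
\mathcal M_\mu\le C\exp\left(-\frac{c\,x}{\log(2n/x)}\right).
$$

*The same holds for any layered ansatz whose blocks of $O(1)$ layers have a constant 2-design spectral gap under uniform angles.*

*(b) For the input $|0^n\rangle$ and $O=Z_1$, the patch of radius $r$ around zero has variance at least $c\,r^4e^{-2r^2L}$.*

The proof is in Appendix E. Part (b) is a bound of the familiar small-angle type [1,4,5], included for comparison. It gives inverse-polynomial variance at $r=\sqrt{\log n/L}$ for polynomial depth.

Part (a) shows that no choice of centre, state or observable gives inverse-polynomial variance once $r\gg\log n/\sqrt L$. So, up to logarithms, no warm start tolerates a wider patch than identity initialization does. At constant radius and $L=\Omega(n)$ the bound is $e^{-\Omega(n)}$, exactly as conjectured.

### E. Problem-inspired ansätze

The plateaus of structured circuits are usually derived in two steps. One shows convergence to the Haar measure on a compact group $G$, and then computes the variance $\operatorname{Var}_G$ over that group [13]. This derivation carries over to every patch.

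**Theorem 4 (Lie-algebraic plateaus).** *Let $U$ consist of $K$ blocks of the form (1) with values in $G$. Suppose that the second-moment operator of each block satisfies $\|T_{\rm full}-T_G\|^2\le1-\gamma$ in operator norm, where $T_G$ is the Haar average. For every $r$-spread $\mu$,*

$$
|\operatorname{Var}_\mu[\mathcal L]-\operatorname{Var}_G|\le3\|\rho\|_2^2\|O\|_2^2\,e^{-\gamma r^2K/26}.
$$

The proof is in Appendix F. For $\|O\|_\infty\le1$, a depth of $O(n/(\gamma r^2))$ blocks makes the error exponentially small. This applies to the relaxed Hamiltonian variational and coupled-cluster ansätze of [1], and to QAOA for MaxCut. It parallels the gap comparison of [11], but allows arbitrary periodic generators and loses only one factor of $r^2$.

### F. Fertile valleys

Call an optimizer **relative** if it works as follows. Starting from $\theta_0$, it takes single shots at $\theta_0+d_1,\dots,\theta_0+d_T$ and outputs $\theta_0+d_{T+1}$. Each displacement may depend on the problem, on private randomness and on earlier outcomes, but not directly on $\theta_0$. Finite-shot gradient descent, Adam, SPSA and Nelder–Mead can all be written in this form. Some such restriction is needed, since otherwise the optimizer could have the solution built in.

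**Corollary 1 (No escape along a valley).** *Let $O$ be a projector or a Pauli string. Suppose $\mathcal M_\mu\le\varepsilon^2$ for all $r$-spread $\mu$. If $\theta_0$ is drawn from an $r$-spread distribution, then every relative optimizer using $T$ shots satisfies*

$$
\mathbb E\,|\mathcal L(\theta_0+d_{T+1})-\bar{\mathcal L}|\le(T+1)\varepsilon.
$$

The initial patch may be centred on the global minimum, and the optimizer may travel arbitrarily far from it. The argument, given in Appendix F, is related to those for uniformly random initialization [14].

### G. Where the conjecture fails

**Theorem 5 (Counterexamples).** *Fix $0<r\le\pi/8$. Each of the following exists with $\operatorname{Var}_{\rm full}=e^{-\Omega(n)}$ and with variance $\Omega(1/n)$ on the patch of radius $r$ around zero.*

*(a) A single layer of one-qubit rotations with a bounded observable that has a unique ground state and gap $4/n$. Here exact gradient descent converges geometrically to the global minimum from every point of the patch.*

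*(b) A layered circuit of any depth $L\ge2$ with a one-qubit observable and a single nonlocal entangler. Here the patch variance is $\Omega(1)$.*

*(c) A fidelity loss in which each parameter appears twice.*

The proof is in Appendix G. Examples (a) and (b) show that Theorem 2(a) needs both its hypothesis and its dependence on $v$. Example (c) shows that Theorem 1 fails with time correlations.

## IV. Discussion

For the most common losses and circuits, a barren plateau forces warm starts to become polynomially more precise as the problem grows. This was suggested by the numerics of [1], and it now holds as a theorem for every centre.

Two quantitative questions remain. We do not know how much of the polylogarithmic loss in Theorem 2 is necessary. The two radii in Theorem 3 also differ by $\sqrt{\log n}$.

The counterexamples share one mechanism. Each counts errors and responds differently once the count passes a threshold, as a decoder does. Together with initializations whose errors are strongly correlated, which our bounds do not cover, this is a natural place to look for warm starts that work at constant precision.

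## References

1. H. Mhiri, R. Puig, S. Lerch, M. S. Rudolph, T. Chotibut, S. Thanasilp and Z. Holmes, *A unifying account of warm start guarantees for patches of quantum landscapes*, arXiv:2502.07889.
2. J. R. McClean et al., Nat. Commun. **9**, 4812 (2018).
3. M. Cerezo et al., Nat. Commun. **12**, 1791 (2021).
4. K. Zhang, L. Liu, M.-H. Hsieh and D. Tao, *Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits*, NeurIPS (2022).
5. Y. Wang, B. Qi, C. Ferrie and D. Dong, Phys. Rev. Applied **22**, 054005 (2024).
6. R. Puig, M. Drudis, S. Thanasilp and Z. Holmes, PRX Quantum **6**, 010317 (2025).
7. R. Puig, B. Casas, A. Cervera-Lierta, Z. Holmes and A. Pérez-Salinas, arXiv:2602.06137.
8. S. Lerch et al., arXiv:2603.14576.
9. A. Kulshrestha et al., arXiv:2606.18515.
10. D. Aharonov, M. Ben-Or, R. Impagliazzo and N. Nisan, arXiv:quant-ph/9611028; S. Wang et al., Nat. Commun. **12**, 6961 (2021).
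11. T. Yada, R. Suzuki, Y. Mitsuhashi and N. Yoshioka, arXiv:2504.07390.
12. A. Moitra and M. Saks, *A polynomial time algorithm for lossy population recovery*, FOCS (2013).
13. M. Ragone et al., Nat. Commun. **15**, 7172 (2024); E. Fontana et al., Nat. Commun. **15**, 7171 (2024).
14. A. Arrasmith et al., Quantum **5**, 558 (2021).
15. A. Montanaro and T. J. Osborne, *Quantum Boolean functions*, arXiv:0810.2435.
16. H.-Y. Huang, S. Chen and J. Preskill, PRX Quantum **4**, 040337 (2023); A. Angrisani et al., arXiv:2409.01706.
17. A. Anshu, I. Arad and T. Vidick, Phys. Rev. B **93**, 205142 (2016).

## Appendix A: Notation and preliminaries

### 1. Comparing contraction rates

**Lemma 2.** *Let $R$ be a chain, $\mu$ be $r$-spread, $T_\mu=\mathbb E_\mu R$ and $T_{\rm full}=\mathbb E_{\rm full}R$. For every vector $w$,*

$$
\|w\|^2-\|T_\mu w\|^2\ge\frac{r^2}{13}\big(\|w\|^2-\|T_{\rm full}w\|^2\big).
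$$

*Proof.* Number the gates in the order in which they act. Let $\Pi_l$ project onto $\ker K_l$, and put $Q_l=1-\Pi_l$ and $S_l=\mathbb E_\mu e^{i\theta_lK_l}$. Then $S_l=\Pi_l+Q_lS_lQ_l$, and $\|S_lQ_l\|\le\lambda$ by (2). Define

$$
w_l=W_lS_lw_{l-1},\qquad u_l=W_l\Pi_lu_{l-1},\qquad w_0=u_0=w.
$$

With $\Sigma=\sum_l\|Q_lw_{l-1}\|^2$, telescoping gives

$$
\|w\|^2-\|T_\mu w\|^2\ge(1-\lambda^2)\Sigma.
$$

The difference $e_l=w_l-u_l$ satisfies $e_l=W_l(\Pi_le_{l-1}+S_lQ_lw_{l-1})$. The two terms are orthogonal, so

$$
\|e_l\|^2\le\|e_{l-1}\|^2-\|Q_le_{l-1}\|^2+\lambda^2\|Q_lw_{l-1}\|^2.
$$

Since $e_0=0$, summing gives $\sum_l\|Q_le_{l-1}\|^2\le\lambda^2\Sigma$. By the triangle inequality,

$$
\|w\|^2-\|T_{\rm full}w\|^2=\sum_l\|Q_lu_{l-1}\|^2\le(1+\lambda)^2\Sigma.
$$

Finally, $(1-\lambda)/(1+\lambda)=\tanh(r^2/12)\ge r^2/13$. ∎

### 2. Second moments of layered circuits

Cut a layered circuit between two layers into a head and a tail. For a Pauli string $P$ of weight $|P|$, let $a_P$ be its expectation value after the head. Expand the observable, evolved backwards through the tail, as $\sum_Po_PP$. Then $\mathcal L=a\cdot o$, with $\|a\|^2\le2^n$ and $\|o\|\le1$. Put

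$$
A_\mu=\mathbb E_\mu[aa^T],\qquad Y_\mu=\mathbb E_\mu[oo^T].
$$

Unitaries act on these matrices by orthogonal conjugation. Let $E_j$ denote the average over Haar-random unitaries on qubit $j$. The $E_j$ are commuting orthogonal projectors for the Hilbert–Schmidt inner product. Set $s=r^2/18$.

**Lemma 3 (One layer of rotations).**

*(i) Average the two rotations on qubit $j$ over $\mu$. The first-moment map has squared norm at most $e^{-s}$ on traceless operators. The second-moment map $T_j$ satisfies $T_j^\dagger T_j\preceq E_j+e^{-s}(1-E_j)$.*

*(ii) For a layered circuit, $\bar{\mathcal L}=0$. If the tail is nonempty, $Y_{\rm full}$ is diagonal with entries $y_P\le2^{-|P|}$. The same holds if $O$ is replaced by any positive semidefinite second-moment matrix of trace at most one.*

*Proof.* (i) The non-invariant subspaces are sums of spin-1 and spin-2 representations. On each, a uniform rotation projects onto the vector with zero spin component along its axis. For perpendicular axes, these vectors have overlap $0$ for spin 1 and overlap of modulus $1/2$ for spin 2. So uniform angles give squared norm at most $1/4$. Lemma 2 then gives squared norm at most $1-3r^2/52\le e^{-s}$ under $\mu$.

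(ii) The vanishing spin-1 overlap makes the averaged rotations completely depolarizing, so $\bar{\mathcal L}=0$. For the second moment, average a $4\times4$ matrix over rotations about $y$ and then about $z$. This removes every off-diagonal entry. On the diagonal it acts as the Markov chain

$$
I\mapsto I,\qquad Y\mapsto\tfrac12X+\tfrac12Y,\qquad X,Z\mapsto\tfrac14X+\tfrac14Y+\tfrac12Z.
$$

Every transition into a non-identity letter has probability at most $1/2$. Take the tensor product over qubits. ∎

The head and tail are independent. Hölder's inequality and $\operatorname{Tr}Y_\mu\le1$ therefore give, for $q\ge2$,

$$
\mathcal M_\mu=\operatorname{Tr}[A_\mu Y_\mu]\le\|A_\mu\|_q\|Y_\mu\|_{q/(q-1)}\le\|A_\mu\|_q\|Y_\mu\|_2^{2/q}. \tag{3}
$$

## Appendix B: Fidelity losses

*Proof of Theorem 1.* Add a one-dimensional summand, on which the circuit acts trivially, to the space of operators. Take

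$$
a=(-\bar{\mathcal L}/\|\rho\|_2,\ O),\qquad b=(\|\rho\|_2,\ \rho).
$$

The corresponding matrix element is $\mathcal L-\bar{\mathcal L}$. Since $|\bar{\mathcal L}|\le\|\rho\|_2\|O\|_2$, we have $\|a\|\|b\|\le2B$. Taking the tensor square, Lemma 1 applies to $F=(\mathcal L-\bar{\mathcal L})^2$ with bound $4B^2$.

Choose $\delta=\min\{1,\,rx/(2\pi m)\}$. Then $\mathcal M_\mu\le4B^2e^{-\alpha x/2}$. The theorem follows from $r^2+6\log(1/\delta)\le8\log(2+2\pi m/(rx))$. ∎

*Proof of Proposition 1.* Let $N\ge4$ be a power of two. Use $N$ registers of $\log_2N$ qubits, so that $N=\Theta(n/\log n)$. On register $k$, apply $e^{-i\theta_{kj}|j\rangle\langle j|}$ for each basis state $j$. With $\rho=O=|+\rangle\langle+|^{\otimes n}$,

$$
\mathcal L=\prod_{k=1}^N|z_k|^2,\qquad z_k=\frac1N\sum_{j=1}^Ne^{-i\theta_{kj}}.
$$

Uniform angles give $\mathbb E|z_k|^4=(2N^2-N)/N^4$. Hence $\operatorname{Var}_{\rm full}\le(2/N^2)^N\le2^{-n}$.

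On the patch, put $\kappa=\sin r/r\ge e^{-r^2/4}$. Then $\mathbb E|z_k|^2\ge\kappa^2$, and

$$
\mathbb E\big[|z_1|^2\mid\theta_{11}\big]=\text{const}+\frac{2(N-1)\kappa}{N^2}\cos\theta_{11}.
$$

Since $\operatorname{Var}(\cos\theta_{11})\ge cr^4$, we obtain $\operatorname{Var}\mathcal L\ge\operatorname{Var}\,\mathbb E[\mathcal L\mid\theta_{11}]\ge c\,r^4N^{-2}e^{-r^2N}$. ∎

## Appendix C: The second moment has few large eigenvalues

**Lemma 4.** *Let $q\ge2$ and let the head have at least $60q\log n/r^2$ layers. For all entanglers, input states and $r$-spread $\mu$,*

$$
\|A_\mu\|_q\le6\exp\big(3n\,(0.8)^q/q\big).
$$

*In particular, $\|A_\mu\|_q\le11$ for $q=5\log n$ and a head of $L_*$ layers.*

*Proof.*

*Step 1. The mean state becomes flat.* Write $|X|_p=2^{-n/p}\|X\|_p$. Quantum hypercontractivity [15] states that, for Hermitian $X=\sum_Px_PP$ and $0\le t\le1$,

$$
\sum_Pt^{|P|}x_P^2\le|X|_{1+t}^2.
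$$

Let $X$ be $2^n$ times a state, so that $|X|_1=1$. Let $X'$ be its image under an averaged layer of rotations. Lemma 3(i) and interpolation between the $1$- and $2$-norms give

$$
|X'|_2\le|X|_{1+e^{-s}}\le|X|_2^{\beta},\qquad\beta=\frac{2e^{-s}}{1+e^{-s}}\le e^{-s/2}.
$$

Averaged entanglers do not increase $|X|_2$. Initially $|X|_2^2\le2^n$, so $|X|_2^2\le2$ after $t_0=\lceil2\log n/s\rceil$ layers. The same bound holds for the adjoint channels.

Now evolve $\rho$ forwards through the first $t_0$ layers, and evolve any pure state $\psi$ backwards through the next $t_0$. By Cauchy–Schwarz, the mean state $\bar\rho$ after $2t_0$ layers satisfies $2^n\langle\psi|\bar\rho|\psi\rangle\le2$. All later channels are unital, so from then on

$$
\bar\rho\preceq2^{1-n}\,\mathbb 1. \tag{4}
$$

*Step 2. An uncertainty bound.* Let $A$ be the second moment at a time when (4) holds. For a set $S$ of qubits, write $E_S=\prod_{j\in S}E_j$. We claim that

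$$
E_S(A)\preceq2\operatorname{diag}\big((2/3)^{|\operatorname{supp}P\cap S|}\big). \tag{5}
$$

This is a partial-twirl version of a bound known for locally scrambled states [16].

Take a real vector $x$, and write $\sum_Px_PP=\sum_QQ\otimes X_Q$, where $Q$ runs over Pauli strings on $S$. The twirl removes cross terms between different $Q$. It also replaces each $Q$ by a uniformly random string $Q'$ with the same support. Denoting the random state by $\sigma$,

$$
x^TE_S(A)x=\sum_Q3^{-|Q|}\sum_{Q'}\mathbb E\,\big(\operatorname{Tr}[\sigma\,(Q'\otimes X_Q)]\big)^2.
$$

Let $\tau$ be the partial trace of $\sigma(\mathbb 1\otimes X_Q)$ onto $\operatorname{supp}Q$. It is Hermitian. For every unitary $u$ on $\operatorname{supp}Q$, Cauchy–Schwarz gives $|\operatorname{Tr}[u\tau]|^2\le\operatorname{Tr}[\sigma X_Q^2]$. Hence

$$
\sum_{Q'}(\operatorname{Tr}[Q'\tau])^2\le2^{|Q|}\|\tau\|_2^2\le2^{|Q|}\|\tau\|_1^2\le2^{|Q|}\operatorname{Tr}[\sigma X_Q^2].
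$$

By (4), the mean of the last trace is at most twice the sum of the squared Pauli coefficients of $X_Q$. This proves (5).

Put $\mathcal N=\sum_j(1-E_j)$ and $\Gamma=e^{-\mathcal N}$. Then $\Gamma$ is the mean of $E_S$ when each qubit joins $S$ independently with probability $1-e^{-1}$. Since $e^{-1}+\frac23(1-e^{-1})<0.8$,

$$
\Gamma(A)\preceq D:=2\operatorname{diag}\big(0.8^{|P|}\big). \tag{6}
$$

*Step 3. Each layer reduces the $q$-norm.* Let $\Lambda=\bigotimes_jT_j$ be the next layer of rotations, and put $X=A^{q/2}$. The map $\Lambda$ is positive and unital. Jensen's inequality, applied in an eigenbasis of $\Lambda(A)$, gives $\operatorname{Tr}[\Lambda(A)^q]\le\|\Lambda(X)\|_2^2$. By Lemma 3(i) and the concavity of $t\mapsto t^s$,

$$
\|\Lambda(A)\|_q^q\le\langle X,\Gamma^sX\rangle\le\|A\|_q^{q(1-s)}\,\langle X,\Gamma X\rangle^s. \tag{7}
$$

Write $A=\sum_i\nu_i\pi_i$ with orthogonal rank-one projectors $\pi_i$. The numbers $\Gamma_{ij}=\operatorname{Tr}[\pi_i\Gamma(\pi_j)]$ are nonnegative and symmetric. Moreover,

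$$
(\nu_i\nu_j)^{q/2}\le\tfrac12(\nu_i^{q-1}\nu_j+\nu_i\nu_j^{q-1}).
$$

Together with (6) and Hölder's inequality, this gives

$$
\langle X,\Gamma X\rangle\le\operatorname{Tr}[A^{q-1}\Gamma(A)]\le\|A\|_q^{q-1}\|D\|_q.
$$

Substitute this into (7). The quantity $\xi=\log(\|A\|_q/\|D\|_q)$ is replaced by at most $(1-s/q)\xi$ in each layer of rotations. Entanglers do not increase it.

At the start, $\xi\le n$, because $\operatorname{Tr}A\le2^n$. So $\xi\le1$ after $\lceil q\log n/s\rceil$ further layers. The total number of layers used is at most $60q\log n/r^2$. Finally, $\|D\|_q=2(1+3\cdot0.8^q)^{n/q}$. ∎

## Appendix D: Proof of Theorem 2

When $L>L_*$, we cut after $L_*$ layers and take $q=5\log n$. Then $\|A_\mu\|_q\le11$. We use Lemma 1 with $\delta=r/(\pi m)$. For $B\ge1$ it gives

$$
\mathbb E_\mu F\le B\,(e\,\mathbb E_{\rm full}F)^\alpha,\qquad \frac{r^2}{7\ell}\le\alpha\le1. \tag{8}
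$$

Write $\operatorname{Var}_{\rm full}=e^{-x}$.

*Step 1. Change the distribution of the head.* Suppose $L>L_*$. For a string $P$ of weight at most $w$, the function $a_P$ depends on at most $wv$ parameters. Comparing densities gives

$$
(A_\mu)_{PP}\le(\pi/r)^{wv}(A_{\rm full})_{PP}.
$$

By Lemma 3(ii), $Y_{\rm full}$ is diagonal. Its part on weights above $w$ has trace at most $1$ and operator norm at most $2^{-w}$. That part therefore has $q/(q-1)$-norm at most $2^{-w/q}$. Thus

$$
\operatorname{Tr}[A_\mu Y_{\rm full}]\le(\pi/r)^{wv}e^{-x}+11\cdot2^{-w/q}.
$$

Choose $w=x/(2v\log(\pi/r))$ and put $x_1=w\log2/q\le x/2$. We obtain

$$
\operatorname{Tr}[A_\mu Y_{\rm full}]\le12e^{-x_1}. \tag{9}
$$

*Step 2. Change the distribution of the tail.* Put $\epsilon=11e^{-\alpha x_1/q}$. If $\epsilon\ge1$, the final bound of this step follows from $\mathcal M_\mu\le1$. Otherwise, let $A_>$ be the part of $A_\mu$ with eigenvalues above $\epsilon$. Then

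$$
\|A_>\|_2^2\le\epsilon^{2-q}\,11^q\le e^{\alpha x_1}.
$$

The function $F=o^TA_>o\ge0$ is a matrix element of the second-moment chain of the tail, with $B=e^{\alpha x_1/2}$. Since $A_>\preceq A_\mu$, its full mean is bounded by (9). Hence (8) gives

$$
\mathcal M_\mu\le\epsilon+\mathbb E_\mu F\le\epsilon+12e\cdot e^{-\alpha x_1/2}\le44\,e^{-\alpha x_1/q}.
$$

As $\alpha x_1/q\ge c\,r^2x/(v\ell^4)$, this proves (a) for $L>L_*$.

*Step 3. Shallow circuits.* Suppose $L\le L_*$ and $O$ has Pauli weight at most $k$. Then $\mathcal L$ is a sum of functions of at most $kv$ parameters each. Group its Fourier terms by the set of parameters they involve. This gives at most $(m+1)^{kv}$ functions, which are orthogonal under uniform angles.

Cauchy–Schwarz and comparison of densities give $\mathcal M_\mu\le e^{b-x}$, where $b=kv\log((m+1)\pi/r)\ge1$. Since also $\mathcal M_\mu\le1$,

$$
\mathcal M_\mu\le(e^{b-x})^{1/b}=e\cdot e^{-x/b}.
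$$

As $b\le2kv\ell$, this completes (a).

*Step 4. Arbitrary entanglers.* Averaging over Haar-random product inputs gives $\eta=\sum_P3^{-|P|}y_P$. So $y_P\le3^{|P|}\eta$. Combining this with $y_P\le2^{-|P|}$,

$$
y_P\le(2^{-|P|})^{2/3}(3^{|P|}\eta)^{1/3}\le\eta^{1/3}.
$$

Apply (8) to $F=o^TY_\mu o$, with the matrix $Y_\mu$ held fixed and $B=1$. This gives

$$
\|Y_\mu\|_2^2=\mathbb E_\mu F\le\big(e\operatorname{Tr}[Y_\mu Y_{\rm full}]\big)^\alpha\le e\,\eta^{\alpha/3}.
$$

Now (3) proves (b). ∎

## Appendix E: Proof of Theorem 3

We use the following property. There are constants $b$ and $\gamma>0$ such that the backward second-moment map of any $b$ consecutive layers satisfies

$$
\|T_{\rm full}Y\|_2^2\le(1-\gamma)\|Y\|_2^2+e^{-\gamma n} \tag{10}
$$

for every $Y\succeq0$ of trace at most one supported on non-identity strings.

A constant 2-design gap implies (10), because the Haar average of such a $Y$ has squared norm at most $1/(4^n-1)$. Steps 2 and 3 prove (10) directly for the CZ ring. We may assume that $n$ is large, by adjusting $C$.

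*Step 1. Property (10) implies part (a).* Cut the circuit in the middle. By Lemma 2, each block of the tail satisfies

$$
\|T_\mu Y\|_2^2\le\|Y\|_2^2-\frac{r^2}{13}\big(\gamma\|Y\|_2^2-e^{-\gamma n}\big).
$$

Iterating over $\Omega(L)$ blocks gives $\|Y_\mu\|_2^2\le Ce^{-c_1x}$ for a constant $0<c_1\le1$.

Choose $q=5\log(6n/(c_1x))$, so that $3n(0.8)^q\le c_1x/2$. Since $q=O(\log n)$, the assumption $r^2L\ge C\log^2n$ makes the head deep enough for Lemma 4. Then (3) gives $\mathcal M_\mu\le Ce^{-c_1x/(2q)}$, which is the claim.

*Step 2. Reduction to a Markov chain.* The CZ ring squares to the identity. Two layers are therefore a product of rotations with generators $g\in\{Z_j,\ Y_j,\ Z_{j-1}Y_jZ_{j+1}\}$. Their map $T_{\rm full}$ is a product of orthogonal projectors $\Pi_g$, each commuting with all but $O(1)$ others.

The detectability lemma [17] states the following. If each projector in a product $T=\prod_g\Pi_g$ commutes with all but $\Delta$ others, then

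$$
\sum_g\|(1-\Pi_g)Tw\|^2\le\Delta^2\big(\|w\|^2-\|Tw\|^2\big).
$$

By Lemma 3(ii), $T_{\rm full}Y$ is diagonal with entries $y_P\le2^{-|P|}$. On diagonal matrices, $\Pi_g$ replaces $P$ by $gP$ with probability $1/2$ if the two anticommute, and otherwise does nothing. Phases are ignored.

For an arc $I$ of 16 sites, let $K_I$ resample $P|_I$ uniformly from its orbit under the moves supported in $I$. This is the projector onto the common fixed space of those $\Pi_g$. Since $I$ has constant size, $1-K_I\preceq C\sum_{g\subseteq I}(1-\Pi_g)$. With $\mathcal G=\sum_I(K_I-1)$, we obtain

$$
-\langle y,\mathcal Gy\rangle\le C\big(\|Y\|_2^2-\|y\|^2\big). \tag{11}
$$

We also need the size of the orbits. One-site moves turn any non-identity letter into any other. After choosing the letters suitably, a three-site move turns any weight-one pattern on its triple into a weight-three pattern. It also connects all weight-two patterns on that triple.

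So letters can hop to empty neighbouring sites, and a nonzero weight can change by two. Each non-identity orbit on $I$ thus contains all non-identity strings of the same weight parity. There are at least $4^{15}$ of these.

*Step 3. A Lyapunov function.* Let $\chi_J(P)$ be the indicator that $P$ is the identity on $J$. On non-identity strings define

$$
\Phi=1+\sum_J2^{|J|}\chi_J,
$$

where the sum runs over arcs with $16\le|J|\le n-1$.

We have $K_I\chi_J=\chi_J$ unless $I$ meets both $J$ and its complement. At least 15 arcs $I$ do so. For those, the orbit bound gives

$$
K_I\chi_J\le\chi_{J\cup I}+4^{1-|I\cap J|}\chi_{J\setminus I}.
$$

The first term vanishes if $J\cup I$ is the whole ring.

Fix an arc $J'$ with $16\le|J'|\le n-1$, and let $j\ge1$. At most two pairs $(J,I)$ have $J\cup I=J'$ and $|J|=|J'|-j$. At most $j+1$ pairs have $J\setminus I=J'$ and $|J|=|J'|+j$. In the resulting bound on $\mathcal G\Phi$, the coefficient of $2^{|J'|}\chi_{J'}$ is therefore at most

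$$
-15+2\sum_{j\ge1}2^{-j}+4\sum_{j\ge1}(j+1)2^{-j}=-1.
$$

Arcs shorter than 16 contribute $O(n)$ in total. Hence $\mathcal G\Phi\le-\Phi+C_0n$ for a constant $C_0$.

Choose a constant $h\ge16$ with $2^h\ge4C_0$. If $|P|\le n/(2h)$, then at least $n/2$ arcs of length $h$ avoid the support of $P$. For such strings $\Phi(P)\ge2C_0n$. The remaining strings satisfy $\sum y_P^2\le2^{-n/(2h)}$.

Each $K_I$ is a symmetric stochastic matrix. Using $2y_Py_Q\le y_P^2\Phi(Q)/\Phi(P)+y_Q^2\Phi(P)/\Phi(Q)$, we find

$$
-\langle y,\mathcal Gy\rangle\ge\sum_P\frac{-\mathcal G\Phi(P)}{\Phi(P)}\,y_P^2\ge\frac12\|y\|^2-C_0n\,2^{-n/(2h)}.
$$

Together with (11), this proves (10) with $b=2$.

*Step 4. Part (b).* The operator $Z_1$ commutes with every gate except the $Y$ rotations on qubit 1. Averaging one such rotation multiplies $Z_1$ by $\sin(2r)/(2r)\ge e^{-r^2}$. Conditioning on the angle $\theta$ of the first one gives

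$$
\mathbb E[\mathcal L\mid\theta]=\Big(\frac{\sin2r}{2r}\Big)^{L-1}\cos2\theta.
$$

This has variance at least $c\,r^4e^{-2r^2L}$. ∎

## Appendix F: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Each block fixes the range of the projector $T_G$ and preserves its orthogonal complement. On that complement, Lemma 2 gives $\|T_\mu\|^2\le1-\gamma r^2/13$. So the second-moment operator of the whole circuit is within $\epsilon=e^{-\gamma r^2K/26}$ of $T_G$.

Restricting to operators $X\otimes\mathbb 1$ gives the same bound for the first moment. Put $B=\|\rho\|_2\|O\|_2$. The errors in $\mathbb E\mathcal L^2$ and $\mathbb E\mathcal L$ are then at most $B^2\epsilon$ and $B\epsilon$. Since $|\mathcal L|\le B$, the variances differ by at most $3B^2\epsilon$. ∎

*Proof of Corollary 1.* Let $\Delta$ be the difference between the two eigenvalues of $O$. Consider an ideal run in which every shot has mean $\bar{\mathcal L}$, independently of $\theta_0$ and of earlier outcomes. Its displacements are independent of $\theta_0$. Translates of $r$-spread distributions are $r$-spread, so the ideal run has $\mathbb E|\mathcal L(\theta_0+d_t)-\bar{\mathcal L}|\le\varepsilon$ for every $t$.

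Couple the real and ideal runs optimally, one shot at a time. They first disagree at step $t$ with probability at most $\varepsilon/\Delta$. Since $|\mathcal L-\bar{\mathcal L}|\le\Delta$, disagreement adds at most $T\varepsilon$ to the ideal bound $\varepsilon$. ∎

## Appendix G: Counterexamples

Let $n$ be a large multiple of four, and put $U(\theta)=\bigotimes_je^{-i\theta_jY_j}$. Measuring $U(\theta)|0^n\rangle$ gives independent bits with means $\sin^2\theta_j$. Let $w$ be their sum.

Averaged over uniform angles, the bits are independent and unbiased. On the patch, each has mean at most $\sin^2(\pi/8)<0.147$. Hoeffding's inequality gives

$$
\mathbb E_{\rm full}\Pr[w\le n/4]\le e^{-n/8},\qquad \Pr[w\ge n/4]\le e^{-n/50}\ \text{ on the patch}. \tag{12}
$$

*Proof of Theorem 5(a).* Take the diagonal observable $O=\min(4w/n,1)$. Then $0\le1-\mathcal L\le\Pr[w\le n/4]$, so $\operatorname{Var}_{\rm full}\le e^{-n/8}$. Uniformly on the patch,

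$$
\mathcal L=\frac4n\sum_j\sin^2\theta_j+O(e^{-n/50}). \tag{13}
$$

This has variance $\Theta(1/n)$.

Differentiating the exact loss gives $\partial_j\mathcal L=(4/n)\,p_j\sin2\theta_j$. Here $p_j$ is the probability that the other bits sum to less than $n/4$. By (12), $p_j\in[1/2,1]$ on the patch. A gradient step of size $n/8$ multiplies $\theta_j$ by

$$
1-p_j\frac{\sin2\theta_j}{2\theta_j}\in[0,\,0.55].
$$

The iterates therefore stay in the patch and converge geometrically to the global minimum $\theta=0$.

*Proof of Theorem 5(b).* Add a target qubit, start in the all-zero state, and measure $Z$ on the target. Let $b_1$ and $b_2$ be the parities of the two halves of the other $n$ qubits. The first entangler applies $X^{b_1}Z^{b_2}$ to the target if $w>n/4$, and otherwise does nothing. All later entanglers are trivial.

Without the condition on $w$, each Bloch component of the target would be multiplied by a product of at least $n/2$ factors $\cos2\theta_j$. Under uniform angles, such a product has mean square at most $2^{-n/2}$. The condition changes each multiplier by at most $2\Pr[w\le n/4]$. Later rotations preserve the length of the Bloch vector, so (12) gives $\operatorname{Var}_{\rm full}=e^{-\Omega(n)}$.

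On the patch, the Bloch vector $u$ has length at least $1-2e^{-n/50}$. As a function of the last two angles on the target, the loss is

$$
u_z\cos2\theta'-(u_x\cos2\theta-u_y\sin2\theta)\sin2\theta'.
$$

The three coefficient functions and the constant function are linearly independent on the patch. So the conditional variance is at least $c(r)\|u\|^2$ for some $c(r)>0$, and the patch variance is $\Omega(1)$.

*Proof of Theorem 5(c).* Take $O$ and $\mathcal L$ from (a). Add one qubit and define the fixed unitary

$$
V=\begin{pmatrix}O&\sqrt{1-O^2}\\ \sqrt{1-O^2}&-O\end{pmatrix}.
$$

Since $U^\dagger=Z^{\otimes n}UZ^{\otimes n}$, the circuit $U^\dagger VU$ consists of fixed gates and two uses of each parameter. Its fidelity of return to the all-zero state is $\mathcal L^2$.

The full variance of $\mathcal L^2$ is at most $4\,\mathbb E_{\rm full}(1-\mathcal L)^2\le4e^{-n/8}$. On the patch, (13) shows that $\mathcal L$ is exponentially close to an average of $n$ bounded i.i.d. variables with positive mean and variance. Hence $\mathcal L^2$ has patch variance $\Theta(1/n)$. ∎
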